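# The Computational Complexity of Finding the Mode of a Gaussian Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a Gaussian kernel density estimator (KDE) is a basic object in clustering, robust estimation, and associative memory. This paper studies the cost of computing it from $n$ observations in arbitrary dimension. Whether the problem is computationally hard was left open by Luo, Musco, and Widdershoven (2023). We give a randomized algorithm that maximizes the KDE to relative error $\varepsilon$ in time $(\log(n/\varepsilon))^{O(\log n)}$, up to a polynomial factor in the input length. Thus, even at exponentially small error, the problem is not NP-hard unless NP has randomized quasi-polynomial algorithms. We also prove that time $n^{\Omega(\log\log n)}$ is necessary at error $1/n$ under the randomized Exponential Time Hypothesis (ETH), which matches the algorithm. Finally, polynomial time achieves approximation ratio $n^{\delta}$ for every fixed $\delta>0$, whereas it cannot achieve ratio $n^{o(1)}$ under randomized Gap-ETH.

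## 1. Introduction

A Gaussian KDE is the average of $n$ Gaussian bumps centered at observations in $\mathbb R^d$. Its highest point, the (global) mode, is a classical location estimator (Parzen, 1962) and the most likely prediction of a mixture model (Carreira-Perpiñán, 2000). When the bumps are weighted, the mode is also the ground state of a modern Hopfield network (Ramsauer et al., 2021).

In practice, the mode is sought with the *mean shift* algorithm (Fukunaga and Hostetler, 1975; Cheng, 1995; Comaniciu and Meer, 2002). This iteration never decreases the density, but it need not approach the highest point. Algorithms with a global guarantee are much slower. To the best of our knowledge, the fastest one in high dimension takes time $(\log n)^{O(\log^3 n)}$ for constant relative error (Lee et al., 2021). Its exponent grows polynomially in $1/\varepsilon$, so it gives no subexponential bound at error $1/n$.

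Luo et al. (2023) proved that mode finding is NP-hard for the box kernel. They asked for similar hardness results for kernels used in practice, such as the Gaussian kernel. We answer this question for the Gaussian kernel. Under standard hypotheses, the problem is neither solvable in polynomial time nor NP-hard, and its complexity at error $1/n$ is $n^{\Theta(\log\log n)}$.

***Notation.*** We normalize the bandwidth to one and allow arbitrary positive weights:
$$
f(x)=\sum_{i=1}^n w_i\,e^{-\|x-X_i\|^2/2},\qquad F=\log f,\qquad F^*=\max_{x\in\mathbb R^d}F(x).
$$
The usual KDE has equal weights. A point $x$ is an *$\varepsilon$-mode* if $F(x)\ge F^*-\varepsilon$, that is, if it achieves approximation ratio $e^{\varepsilon}$. We assume $n\ge3$ and write $\ell=\log n$. Logarithms are natural unless a base is shown. The norm $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, or the associated operator norm. The bit length of the input is $S$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

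***Main results.***

1. We introduce a resampled mean shift algorithm (Algorithm 1) that finds an $\varepsilon$-mode in time $n^{O(\log(2+\ell/\varepsilon))}\,\mathrm{poly}(S)$ (Theorem 3).
2. We refine its output to find an $\varepsilon$-mode in time $(\log(n/\varepsilon))^{O(\log n)}\,\mathrm{poly}(S)$ (Theorem 4). This also yields second-order stationary points at exponentially small error in quasi-polynomial time (Corollary 5).
3. We prove lower bounds that hold already for equal weights and $d=O(\log n)$ (Theorem 7).

The table summarizes these results, omitting factors polynomial in $S$.

| Approximation ratio | Our algorithms | Our lower bounds |
|---|---|---|
| $n^{\delta}$, with $\delta>0$ fixed | $n^{O(\log(2+1/\delta))}$ | exponent unbounded as $\delta\to0$ (Gap-ETH) |
| constant | $n^{O(\log\log n)}$ | $n^{\Omega(\log\log\log n)}$ (Gap-ETH) |
| $1+1/n$ | $n^{O(\log\log n)}$ | $n^{\Omega(\log\log n)}$ (ETH) |
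| $1+2^{-n}$ | $n^{O(\log n)}$ | $n^{\Omega(\log\log n)}$ (ETH) |

***Related work.*** The closest papers are Lee et al. (2021) and Luo et al. (2023). Both reduce the dimension by a random projection, and the target dimension depends polynomially on $1/\varepsilon$. In low dimension, Lee et al. approximate the KDE by polynomials and call the decision procedure of Renegar (1992). We borrow that last step. The new ingredient is a nonlinear reduction to $O(\log n)$ variables, a number that does not depend on $\varepsilon$.

Majumdar (2026a,b) studies the hardness of a discrete exemplar-selection version of mean shift clustering and of clustering problems for polynomial densities. For general smooth objectives on a box, computing a stationary point at exponentially small error is complete for the class CLS (Fearnley et al., 2023). The number of local modes of a Gaussian mixture can exceed $n$; see Améndola et al. (2020) and Améndola and Rodriguez (2026).

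Several of our steps adapt known ideas. Approximating a mean by a short sample average goes back to Maurey (Pisier, 1981), and Inaba et al. (1994) used it for clustering. Chatterjee and Diaconis (2018) analyze the exponential-in-KL cost of sampling from the wrong distribution. Koehler et al. (2022) treat a few large eigenvalues separately from the rest in Ising models. Our inner iteration is a fixed-subspace version of subspace constrained mean shift (Ozertem and Erdogmus, 2011). The lower bounds group Boolean variables into blocks, as in Lokshtanov et al. (2018), and use the standard sampling bound for kernel means (Lopez-Paz et al., 2015).

***Outline.*** Section 2 collects the basic identities and tools. Section 3 derives the resampled mean shift algorithm. Sections 4 and 5 present the upper and lower bounds, and Section 6 lists open questions. Proofs are given in Appendix A.

## 2. Preliminaries

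### 2.1 Mean Shift Weights

The mean shift weights and the mean shift map at $x$ are
$$
p_x(i)=\frac{w_i\,e^{-\|x-X_i\|^2/2}}{f(x)},\qquad m(x)=\sum_i p_x(i)X_i .
$$
Expanding the squared distances gives
$$
F(x+u)-F(x)=-\frac{\|u\|^2}{2}+\log\sum_i p_x(i)\,e^{u^T(X_i-x)}. \tag{1}
$$
Hence $\nabla F(x)=m(x)-x$ and $\nabla^2F(x)=\mathrm{Cov}_{p_x}(X)-I$. Applying Jensen's inequality to (1) yields the familiar ascent inequality
$$
F(x+u)\ge F(x)+u^T\big(m(x)-x\big)-\frac{\|u\|^2}{2}. \tag{2}
$$

### 2.2 Computational Model and Tools

Running times count bit operations. The coordinates of the observations and $\varepsilon$ are rational numbers written in binary. Each weight is given either as a rational number or by a rational logarithm. In both cases, $F$, $p_x$, and $m$ can be evaluated to $t$ bits in time polynomial in $S$, $t$, and the length of $x$.

We use the following known results.

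- **(T1)** (Renegar, 1992.) Consider $s$ polynomial inequalities in $k$ real variables, of degree at most $M\ge2$, with integer coefficients of at most $\beta$ bits. Their solvability can be decided in time $(sM)^{O(k)}\mathrm{poly}(\beta)$.
- **(T2)** (Markov's inequality for polynomials.) A univariate polynomial $P$ of degree at most $M$ satisfies $\max_{[-r,r]}|P'|\le (M^2/r)\max_{[-r,r]}|P|$.
- **(T3)** (McDiarmid, 1989.) Let $Y$ be a function of independent random variables, and suppose that changing the $j$th one changes $Y$ by at most $c_j$. Then $\mathbb E\, e^{\alpha(Y-\mathbb EY)}\le\exp(\alpha^2\sum_jc_j^2/8)$ for every real $\alpha$.

## 3. The Resampled Mean Shift Algorithm

Fix a global mode $x^*$ and write $p^*=p_{x^*}$. Our algorithms rest on the following properties.

**Lemma 1.** *For every $y\in\mathbb R^d$:*

*(a) $m(x^*)=x^*$ and $F(y)\ge F^*-\frac12\|y-x^*\|^2$.*

*(b) $p_y(i)\le e^{F^*-F(y)}\,e^{-\|X_i-y\|^2/2}$ for all $i$, and $\sum_ip_y(i)\|X_i-y\|^2\le 2\big(\ell+F^*-F(y)\big)$.*

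*(c) $\mathrm{KL}(p^*\,\|\,p_y)\le\frac12\|y-x^*\|^2$.*

The proof is in Appendix A.1. By (a) and (b), the average of $t$ observations drawn from $p^*$ has expected squared distance at most $2\ell/t$ from $x^*$.

We cannot sample from $p^*$. Suppose, however, that we have a point $y$ at squared distance $s$ from $x^*$. Halving $s$ requires $t=O(\ell/s)$ draws. By (c), making these draws from $p_y$ instead of $p^*$ costs a total divergence of $ts/2=O(\ell)$. The cost does not depend on $s$, so polynomially many attempts suffice at every scale.

> **Algorithm 1: Resampled Mean Shift**
>
> **Input:** observations $X_i$, weights $w_i$, and a depth $J\ge1$.
>
> 1. Let $\mathcal Y_0$ be the list $X_1,\dots,X_n$.
> 2. For $j=0,\dots,J-1$, form $\mathcal Y_{j+1}$ by giving each $y\in\mathcal Y_j$ exactly $24n^8$ independent children. Each child is the average of $2^{j+2}$ observations drawn independently from $p_y$.
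>
> **Output:** the list $\mathcal Y_J$.

The expectation of a child of $y$ is the ordinary mean shift update $m(y)$. The algorithm makes progress through the rare children that deviate from it toward $x^*$.

**Lemma 2.** *Algorithm 1 can be implemented in time $n^{O(J)}\,\mathrm{poly}(S)$ so that, with probability at least $9/10$, some $y\in\mathcal Y_J$ satisfies $\|y-x^*\|^2\le 2^{1-J}\ell$.*

The proof is in Appendix A.2. Lemmas 1 and 2 remain valid when $n$ is only an upper bound on the number of observations.

## 4. Upper Bounds for Mode Finding

### 4.1 Moderate Accuracy

Returning the best point of $\mathcal Y_J$ gives our first guarantee.

**Theorem 3.** *For every $\varepsilon>0$, an $\varepsilon$-mode can be found with probability at least $9/10$ in time*
$$
n^{O(\log(2+\ell/\varepsilon))}\,\mathrm{poly}(S).
$$
*In particular, ratio $n^{\delta}$ is achievable in polynomial time for every fixed $\delta>0$.*

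The proof is in Appendix A.2. At $\varepsilon=1/n$, this bound is $n^{O(\log n)}$, and at $\varepsilon=2^{-n}$ it is exponential. We improve both next.

### 4.2 High Accuracy

By Lemma 1(b), the covariance matrix $\nabla^2F+I$ has trace $O(\ell)$ near $x^*$. Thus, $F$ is strongly concave there in all but $O(\ell)$ directions. A mean shift iteration restricted to the concave directions is a contraction, and we use it to eliminate them. What remains is an analytic function of $O(\ell)$ variables, which a polynomial of degree $O(\log(1/\varepsilon))$ approximates well.

**Theorem 4.** *For every $\varepsilon\in(0,1/2]$, an $\varepsilon$-mode can be found with probability at least $9/10$ in time*
$$
\big(\log(n/\varepsilon)\big)^{O(\log n)}\,\mathrm{poly}(S).
$$
*This is $n^{O(\log\log n)}\,\mathrm{poly}(S)$ when $\log(1/\varepsilon)\le(\log n)^{O(1)}$, and it is always at most $2^{O(\log^2S)}$.*

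The proof is in Appendix A.3. The guarantee concerns the value of the density, as in Lee et al. (2021). It also implies the usual local optimality conditions.

**Corollary 5.** *Let $\varepsilon\le1/4$. Every $\varepsilon$-mode $x$ satisfies*
$$
\|m(x)-x\|\le\sqrt{2\varepsilon}\qquad\text{and}\qquad\nabla^2F(x)\preceq4\sqrt\varepsilon\,I. \tag{3}
$$
*Consequently, suppose that finding an $\varepsilon$-mode, or a point satisfying (3), is hard under polynomial-time reductions for one of the classes NP, PLS, or CLS. Then every problem in that class has a randomized algorithm with running time $2^{O(\log^2S)}$.*

The proof is in Appendix A.4.

## 5. Lower Bounds for Mode Finding

### 5.1 Assumptions

Call a CNF formula *$\Delta$-sparse* if each clause has at most three literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. Let $N$ be the number of variables. Algorithms in this section may be randomized, with success probability at least $2/3$.

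- **(H1) Randomized ETH.** There are $c>0$ and $\Delta$ such that satisfiability of $\Delta$-sparse formulas cannot be decided in time $O(2^{cN})$.
- **(H2) Randomized Gap-ETH.** There are $c,\gamma_0>0$ and $\Delta$ such that no $O(2^{cN})$-time algorithm distinguishes satisfiable $\Delta$-sparse formulas from those in which every assignment violates at least $\gamma_0N$ clauses.

Condition (H1) follows from the usual form of randomized ETH by the sparsification lemma (Impagliazzo et al., 2001). Gap-ETH is due to Dinur (2016) and Manurangsi and Raghavendra (2017). Its bounded-occurrence form (H2) follows from the form with $O(N)$ clauses by the linear-size reduction of Papadimitriou and Yannakakis (1991).

### 5.2 Encoding a Formula in a Data Set

We store $b$ Boolean variables in each real coordinate. This requires features at frequency $2^b$, which Gaussian smoothing damps heavily but by an explicit factor. A sample of size $2^{O(d)}$ reproduces the smoothed density up to an error that is exponentially small in $d$. Thus, increasing $b$ costs accuracy but does not enlarge the data set.

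**Proposition 6.** *Fix $\Delta\ge1$ and let $d$ be sufficiently large. Let $b\ge1$ be an integer, let $\gamma\in(0,1]$, and suppose that*
$$
\lambda:=\frac{\gamma^2d}{2\Delta^2}\,e^{-12\cdot4^b}\ \ge\ 4e^{-d/2}. \tag{4}
$$
*There is a randomized reduction, running in time $2^{O(d)}$, that maps a $\Delta$-sparse formula on $N=bd$ variables to $n=2^{18d}$ points of $\mathbb R^d$ with $O(d)$-bit coordinates. For an explicit number $\kappa$ depending only on $d$, the KDE with weights $1/n$ satisfies the following with probability at least $0.98$:*

*(a) if the formula is satisfiable, then $F^*\ge\log\kappa-\lambda/4$;*

*(b) if every assignment violates at least $\gamma N$ clauses, then $F^*\le\log\kappa-3\lambda/4$.*

The proof is in Appendix A.5.

### 5.3 Hardness Results

Three choices of $b$ give three lower bounds.

**Theorem 7.** *The following statements hold even for equal weights, dimension $O(\log n)$, and $O(\log n)$-bit coordinates.*

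*(a) Assume (H1). For every $\theta\in(0,1]$, there is $c'>0$ such that no algorithm finds an $\exp(-\log^\theta n)$-mode in time $O(n^{c'\log\log n})$.*

*(b) Assume (H2). For every $C>0$, there is $\delta>0$ such that no algorithm achieves ratio $n^{\delta}$ in time $O(n^C)$.*

*(c) Assume (H2). There is $c'>0$ such that no algorithm achieves ratio $e^{\sqrt{\log n}}$, or any constant ratio, in time $O(n^{c'\log\log\log n})$.*

The proof is in Appendix A.6. Part (a) with $\theta=1$ matches Theorem 4, so the complexity of finding a $(1/n)$-mode is $n^{\Theta(\log\log n)}$ under (H1). Part (b) and Theorem 3 determine the polynomial-time approximability under (H2): every ratio $n^\delta$ is achievable, and no ratio $n^{o(1)}$ is.

## 6. Conclusion

We have determined the complexity of Gaussian mode finding at inverse-polynomial error, together with its polynomial-time approximability. Near its mode, a Gaussian KDE has only $O(\log n)$ directions that are not strongly concave. Our algorithm pays a polylogarithmic factor for each such direction, and our reduction shows that this cost cannot be avoided under ETH.

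Three questions remain open.

- **Constant ratio.** The optimal exponent lies between orders $\log\log\log n$ and $\log\log n$. We do not close this gap.
- **Exponentially small error.** We do not know whether time $n^{O(\log\log n)}\,\mathrm{poly}(S)$ suffices for every $\varepsilon$.
- **Local optimality.** Theorem 7 concerns the global mode. It does not exclude a polynomial-time algorithm for finding a point that satisfies (3).

## Appendix A. Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

(a) The function $f$ is positive, smooth, and vanishes at infinity. A maximizer $x^*$ therefore exists, and $\nabla F(x^*)=0$ gives $m(x^*)=x^*$. The inequality is (2) with $x=x^*$.

(b) Since $w_i\le f(X_i)\le e^{F^*}$, the definition of $p_y$ gives the first claim. It follows that
$$
\sum_ip_y(i)\,e^{\|X_i-y\|^2/2}\le n\,e^{F^*-F(y)}.
$$
Jensen's inequality gives the second claim.

(c) We have
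$$
\log\frac{p^*(i)}{p_y(i)}=\frac{\|X_i-y\|^2-\|X_i-x^*\|^2}{2}+F(y)-F^*.
$$
Averaging over $p^*$ and using $m(x^*)=x^*$ yields
$$
\mathrm{KL}(p^*\|p_y)=\tfrac12\|y-x^*\|^2+F(y)-F^*\le\tfrac12\|y-x^*\|^2. \qquad\blacksquare
$$

### A.2 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Call $y\in\mathcal Y_j$ *good* if $\|y-x^*\|^2\le2^{1-j}\ell$. Lemma 1(b) at $x^*$ gives $\sum_ip^*(i)\|X_i-x^*\|^2\le2\ell$, so $\mathcal Y_0$ contains a good point.

*One child.* Let $y\in\mathcal Y_j$ be good and put $t=2^{j+2}$. Let $E$ be the set of index tuples in $\{1,\dots,n\}^t$ whose average observation has squared distance at most $2^{-j}\ell$ from $x^*$. Let $P$ and $Q$ be the probabilities of $E$ under $(p^*)^{\otimes t}$ and $p_y^{\otimes t}$, respectively.

Under $(p^*)^{\otimes t}$, the expected squared distance is at most $2\ell/t=2^{-j-1}\ell$. Hence $P\ge1/2$. The data processing inequality and Lemma 1(c) give
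$$
P\log\frac1Q-\log2\ \le\ t\,\mathrm{KL}(p^*\|p_y)\ \le\ 4\ell .
$$
Therefore, $Q\ge1/(4n^8)$.

We implement each draw with total variation error at most $1/(8tn^8)$, which takes time $\mathrm{poly}(S,j)$. Each child of a good point is then good with probability at least $1/(8n^8)$.

*All levels.* We show by backward induction on $j$ that a good point of $\mathcal Y_j$ has a good descendant in $\mathcal Y_J$ with probability at least $9/10$. This is trivial for $j=J$. For $j<J$, the subtrees of its children are independent. The failure probability is thus at most
$$
\Big(1-\frac{0.9}{8n^8}\Big)^{24n^8}\le e^{-2.7}<\frac1{10}.
$$

*Running time.* The list $\mathcal Y_j$ has $n(24n^8)^j$ entries. Each is an average of at most $2^{J+1}$ observations and has bit length $\mathrm{poly}(S,J)$. The total time is $n^{O(J)}\mathrm{poly}(S)$. $\blacksquare$

**Proof of Theorem 3.** Choose $J\ge1$ with $2^{-J}\ell\le\varepsilon/2$ and $J=O(\log(2+\ell/\varepsilon))$. By Lemma 1(a), a good point of $\mathcal Y_J$ is an $(\varepsilon/2)$-mode. Evaluate $F$ on $\mathcal Y_J$ to within $\varepsilon/4$ and return a point with the largest computed value. $\blacksquare$

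### A.3 Proof of Theorem 4

Put $L=\log(n/\varepsilon)$. Choose an integer $R=O(\sqrt L)$ with $R\ge6\sqrt{\log(8n/\varepsilon)}$, and set
$$
\rho=\frac1{20R},\qquad r=\frac1{1200R^4},\qquad\eta=\frac{\varepsilon}{40}.
$$
Steps 1 and 2 below create several branches. We analyze one successful branch. Any branch that fails or exceeds the stated time bound is abandoned.

**Step 1: Reduction to diameter $R$.** For each $j$, let $f_j$ be the sum of the terms of $f$ with $\|X_i-X_j\|\le R/2$. By Lemma 1(b), some $j$ satisfies $\|X_j-x^*\|\le\sqrt{2\ell}$. For this $j$, every omitted observation satisfies
$$
\|X_i-x^*\|\ge R/2-\sqrt{2\ell}\ge\sqrt{2\log(8n/\varepsilon)}.
$$
Lemma 1(b) shows that the omitted observations have total $p^*$-mass at most $\varepsilon/8$. Hence $\log f_j(x^*)\ge F^*-\varepsilon/4$. Since $f_j\le f$, every $(\varepsilon/2)$-mode of $f_j$ is a $(3\varepsilon/4)$-mode of $f$.

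We branch over all $j$. At the end, we evaluate the original $F$ to within $\varepsilon/8$ at the outputs of all branches and return the best. This loses at most a further $\varepsilon/4$.

It therefore suffices to find an $(\varepsilon/2)$-mode when the observations have diameter at most $R$. From now on, $f$, $F$, and $x^*$ refer to such an instance.

**Step 2: Localization.** Run Algorithm 1 with a depth $J=O(\log L)$ satisfying $2^{1-J}\ell\le r^2$, and branch over its outputs. This takes time $n^{O(\log L)}\mathrm{poly}(S)=L^{O(\ell)}\mathrm{poly}(S)$. With probability at least $9/10$, some output $y$ satisfies $\|y-x^*\|\le r$. Fix this $y$ and define
$$
z_i=X_i-y,\qquad p_i=p_y(i),\qquad\Sigma=\sum_ip_iz_iz_i^T,\qquad\xi^*=x^*-y.
$$
Because $y$ is an average of observations, $\|z_i\|\le R$. Parts (a) and (b) of Lemma 1 give $\operatorname{tr}\Sigma\le2\ell+r^2\le3\ell$.

At most $36\ell$ eigenvalues of $\Sigma$ exceed $1/12$. An approximate spectral decomposition, followed by exact Gram–Schmidt orthogonalization and rescaling, therefore produces in polynomial time a rational $d\times k$ matrix $A$ with the following properties. Its columns are orthogonal and have norms in $[1,2]$. Their number satisfies $1\le k\le36\ell\le R^2$. Finally,
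$$
v^T\Sigma v\le\tfrac16\|v\|^2\qquad\text{whenever } v\in\mathbb R^d \text{ and } A^Tv=0. \tag{5}
$$
The slack between $1/12$ and $1/6$ absorbs the approximation error. Let $\Pi$ be the orthogonal projection onto the kernel of $A^T$.

**Step 3: Estimates on a complex ball.** For $\xi\in\mathbb C^d$ with $\|\xi\|\le2\rho$, we have $|z_i^T\xi|\le1/10$, and so $|e^{z_i^T\xi}-1|<1/9$. Thus,
$$
\Lambda(\xi)=\log\sum_ip_ie^{z_i^T\xi}\qquad\text{and}\qquad\Phi(\xi)=\Lambda(\xi)-\tfrac12\xi^T\xi
$$
are holomorphic on a neighborhood of this ball, and $|\Phi|\le1$ on it. For real $\xi$, identity (1) gives
$$
\Phi(\xi)=F(y+\xi)-F(y),\qquad\nabla\Lambda(\xi)=m(y+\xi)-y.
$$
In particular, $\nabla\Lambda(\xi^*)=\xi^*$.

The complex weights $p_i(\xi)=p_ie^{z_i^T\xi-\Lambda(\xi)}$ satisfy $|p_i(\xi)|\le\frac54p_i$, and
$$
\nabla^2\Lambda(\xi)=\sum_ip_i(\xi)z_iz_i^T-\Big(\sum_ip_i(\xi)z_i\Big)\Big(\sum_ip_i(\xi)z_i\Big)^T.
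$$
Write $|u|_\Sigma^2=\sum_ip_i|z_i^Tu|^2$ for $u\in\mathbb C^d$. By the Cauchy–Schwarz inequality,
$$
|u^T\nabla^2\Lambda(\xi)\,u'|\le\Big(\frac54+\frac{25}{16}\Big)|u|_\Sigma|u'|_\Sigma\le3|u|_\Sigma|u'|_\Sigma .
$$
We have $|u|_\Sigma\le R\|u\|$ for all $u$. Applying (5) to real and imaginary parts also gives $|\Pi u|_\Sigma^2\le\|u\|^2/6$. Therefore, throughout the ball,
$$
\|\nabla^2\Lambda(\xi)\|\le3R^2,\qquad\|\Pi\,\nabla^2\Lambda(\xi)\,\Pi\|\le\tfrac12 . \tag{6}
$$

**Step 4: Elimination of the concave directions.** Let
$$
\mathcal D=\{a\in\mathbb C^k:\max_j|a_j|<4r\},\qquad\mathcal V=\{v\in\mathbb C^d:\Pi v=v,\ \|v\|\le\rho\}.
$$
For $a\in\mathcal D$, we have $\|Aa\|\le8r\sqrt k\le8rR\le\rho$. Hence the map
$$
T_a(v)=\Pi\,\nabla\Lambda(Aa+v)
$$
is defined on $\mathcal V$. By (6), it is $\frac12$-Lipschitz there, and
$$
\|T_a(0)\|\le\|\nabla\Lambda(\xi^*)\|+3R^2\|Aa-\xi^*\|\le r+3R^2(8rR+r)\le28R^3r\le\rho/2.
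$$
Thus, $T_a$ maps $\mathcal V$ into itself and has a unique fixed point $v(a)\in\mathcal V$.

The iterates of $T_a$ started at $0$ are holomorphic in $a$ and converge uniformly on $\mathcal D$. So $v(a)$ is holomorphic, and it is real when $a$ is real. Define
$$
g(a)=\Phi\big(Aa+v(a)\big).
$$
This function is holomorphic on $\mathcal D$, with $|g|\le1$.

Decompose $\xi^*=Aa^*+v^*$ with $v^*=\Pi\xi^*$. Then $a^*$ lies in the box $\mathcal Q=[-r,r]^k$, and $v^*\in\mathcal V$. Moreover, $T_{a^*}(v^*)=\Pi\xi^*=v^*$, so $v(a^*)=v^*$. We conclude that
$$
g(a)=F\big(y+Aa+v(a)\big)-F(y)\ \ \text{on }\mathcal Q,\qquad\max_{\mathcal Q}g=F^*-F(y). \tag{7}
$$

For rational $a\in\mathcal Q$, we can compute $g(a)$ to within $\eta$ by $O(L)$ iterations of $T_a$. Polynomially many bits suffice, because a contraction does not accumulate rounding errors and $\Phi$ is $O(R)$-Lipschitz on the ball.

**Step 5: Polynomial approximation.** For $a\in\mathcal Q$, the function $\zeta\mapsto g(\zeta a)$ is holomorphic and bounded by one on $|\zeta|<4$. By Cauchy's estimate, the homogeneous part of degree $j$ in the Taylor series of $g$ has modulus at most $4^{-j}$ on $\mathcal Q$. Choose an integer $M=O(L)$ with $M\ge2$ and $4^{-M}\le\eta$. The Taylor polynomial $P_0$ of total degree $M$ has real coefficients and satisfies $|g-P_0|\le\eta$ on $\mathcal Q$.

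Let $\mathcal G\subset\mathcal Q$ be the grid with spacing $r/(kM^2)$. Every point of $\mathcal Q$ is within half a spacing of $\mathcal G$ in each coordinate. Applying (T2) one coordinate at a time, we find that every real polynomial $P$ of degree at most $M$ satisfies $\max_{\mathcal Q}|P|\le\max_{\mathcal G}|P|+\frac12\max_{\mathcal Q}|P|$. That is,
$$
\max_{\mathcal Q}|P|\le2\max_{\mathcal G}|P|. \tag{8}
$$

Compute rational values $\hat g$ with $|\hat g-g|\le\eta$ on $\mathcal G$. By linear programming, find a rational polynomial $P_1$ of degree at most $M$ with $|P_1-\hat g|\le2\eta$ on $\mathcal G$. The program is feasible because $P_0$ satisfies its constraints. Then $|P_1-P_0|\le4\eta$ on $\mathcal G$, and (8) gives
$$
|P_1-g|\le9\eta\quad\text{on }\mathcal Q. \tag{9}
$$
The grid has $(2kM^2+1)^k=L^{O(\ell)}$ points, and there are at most $(M+1)^k$ monomials. This step therefore takes time $L^{O(\ell)}\mathrm{poly}(S)$.

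**Step 6: Polynomial optimization.** By (T1), we can decide in time $L^{O(\ell)}\mathrm{poly}(S)$ whether $P_1$ reaches a given rational level on a given rational sub-box of $\mathcal Q$. On $\mathcal Q$, we have $|P_1|\le2$, and (T2) bounds each partial derivative by $2M^2/r$. We bisect first on the level and then on the coordinates. After $\mathrm{poly}(L)$ calls, this yields a rational $\hat a\in\mathcal Q$ with $P_1(\hat a)\ge\max_{\mathcal Q}P_1-\eta$.

By (7) and (9),
$$
F\big(y+A\hat a+v(\hat a)\big)\ge F^*-19\eta.
$$
We output a rational approximation of this point that loses at most a further $\eta$. Since $20\eta=\varepsilon/2$, the output is an $(\varepsilon/2)$-mode, as required in Step 1.

There are $L^{O(\ell)}$ branches, each taking time $L^{O(\ell)}\mathrm{poly}(S)$. The last claim of the theorem follows from $n\le S$ and $\log(1/\varepsilon)\le S$. $\blacksquare$

### A.4 Proof of Corollary 5

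Taking $u=m(x)-x$ in (2) gives $\frac12\|m(x)-x\|^2\le F^*-F(x)\le\varepsilon$.

For the Hessian, fix a unit vector $e$ and put $\sigma^2=\sum_ip_x(i)\big(e^T(X_i-x)\big)^2$. Then $e^T\nabla^2F(x)e\le\sigma^2-1$. Let $\tau=\sqrt\varepsilon\le1/2$. Apply (1) with $u=\pm\sqrt{2\tau}\,e$ and use $F(x+u)-F(x)\le\varepsilon$. Exponentiating, averaging over the two signs, and using $\cosh s\ge1+s^2/2$, we obtain
$$
1+\tau\sigma^2\le e^{\tau+\tau^2}\le1+\tau+4\tau^2.
$$
Hence $\sigma^2-1\le4\sqrt\varepsilon$. The complexity statement follows by composing the assumed reduction with the algorithm of Theorem 4, whose success probability can be amplified by repetition. $\blacksquare$

### A.5 Proof of Proposition 6

Put $q=2^b$ and $B=e^{6q^2}$, so that $\lambda=\gamma^2d/(2B^2\Delta^2)$. Condition (4) implies $q^2\le d$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$.

**Step 1: A trigonometric encoding.** Split the variables into $d$ blocks of size $b$. Identify the assignments of one block with $\{0,\dots,q-1\}$. For each such $a$, define the shifted Fejér kernel
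$$
K_a(t)=\frac1{q^2}\Big|\sum_{s=0}^{q-1}e^{\mathrm is(t-2\pi a/q)}\Big|^2=\sum_{|s|<q}\frac{q-|s|}{q^2}\,e^{\mathrm is(t-2\pi a/q)}.
$$
These functions are nonnegative and sum to one, and $K_a(2\pi a'/q)=\mathbf 1\{a=a'\}$. The Fourier coefficients of each have absolute sum one.

For a literal whose variable lies in block $j$, define its *falsity* at $x\in\mathbb R^d$ as the sum of $K_a(x_j)$ over the block assignments $a$ that make the literal false. Falsities lie in $[0,1]$, and those of a variable and its negation sum to one. For a clause $C$, let $V_C(x)$ be the product of the falsities of its literals. Put $V=\sum_CV_C$.

If all variables are set independently according to their falsities at $x$, the expected number of violated clauses is $V(x)$. Consequently:

- in case (a), $V(x^0)=0$ at the point $x^0\in[0,2\pi)^d$ encoding a satisfying assignment;
- in case (b), $V(x)\ge\gamma N$ for every $x\in\mathbb R^d$.

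**Step 2: Undoing the Gaussian smoothing.** Write $V_C(x)=\sum_\omega c_{C,\omega}e^{\mathrm i\omega^Tx}$. Every frequency satisfies $\|\omega\|\le3q$, and $\sum_\omega|c_{C,\omega}|\le q^3$. Define the real-valued functions
$$
W_C(x)=\sum_\omega c_{C,\omega}\,e^{\|\omega\|^2/2}\,e^{\mathrm i\omega^Tx},\qquad W=\sum_CW_C.
$$
Then $\mathbb E\,W(x+Z)=V(x)$ and $|W_C|\le q^3e^{9q^2/2}\le B$. The function $W_C$ depends only on the coordinates of blocks that meet $C$.

Set
$$
\alpha=\frac{\gamma}{B^2\Delta^2b},\qquad H(x)=\mathbb E\,e^{-\alpha W(x+Z)}.
$$
There are at most $\Delta N$ clauses, so $|\alpha W|\le d$. Each block meets at most $\Delta b$ clauses, so changing one coordinate changes $W$ by at most $2B\Delta b$. Jensen's inequality and (T3) give
$$
-\alpha V(x)\le\log H(x)\le-\alpha V(x)+\tfrac12\alpha^2B^2\Delta^2b^2d=-\alpha V(x)+\lambda.
$$
Since $\alpha\gamma N=2\lambda$, it follows that
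$$
H(x^0)\ge1\ \text{ in case (a)},\qquad\sup_xH(x)\le e^{-\lambda}\ \text{ in case (b)}. \tag{10}
$$

**Step 3: Restriction to a ball.** Let $\mathcal B$ be the ball of radius $10\sqrt d$ about the origin, and define
$$
H_{\mathcal B}(x)=\mathbb E\big[e^{-\alpha W(x+Z)}\,\mathbf 1\{x+Z\in\mathcal B\}\big]\le H(x).
$$
We have $\|x^0\|<7\sqrt d$. Gaussian concentration gives $\mathbb P(\|Z\|\ge3\sqrt d)\le e^{-2d}$. As $e^{-\alpha W}\le e^d$, in case (a) we obtain
$$
H_{\mathcal B}(x^0)\ge1-e^{-d}. \tag{11}
$$
Define $\kappa=e^{-d}(2\pi)^{d/2}/\mathrm{vol}(\mathcal B)$. The bound $\mathrm{vol}(\mathcal B)\le(200\pi e)^{d/2}$ shows that $\kappa\ge e^{-4d}$.

**Step 4: Sampling.** Draw $Y_1,\dots,Y_n$ independently and uniformly from $\mathcal B$. Accept each $Y_i$ independently with probability $e^{-d-\alpha W(Y_i)}\in(0,1]$. Set $X_i=Y_i$ if it is accepted, and $X_i=(10i,0,\dots,0)$ otherwise.

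Let $\psi_i(x)=\mathbf 1\{Y_i\text{ is accepted}\}\,e^{-\|x-Y_i\|^2/2}$. Then $\mathbb E\,\psi_i=\kappa H_{\mathcal B}$. The $\psi_i$ are independent elements of the reproducing kernel Hilbert space of the Gaussian kernel, with norm at most one. That norm dominates the supremum norm, so
$$
\mathbb E\sup_x\Big|\frac1n\sum_i\psi_i(x)-\kappa H_{\mathcal B}(x)\Big|\le n^{-1/2}.
$$
With probability at least $0.99$, the supremum is at most $100n^{-1/2}$.

The rejected points contribute at most $2/n$ to $f$ at any location. Rounding every point to within $1/n$ changes $f$ by at most $1/n$. Since $n\ge e^{12d}$, the resulting KDE satisfies
$$
\sup_x|f(x)-\kappa H_{\mathcal B}(x)|\le103e^{-6d}\le\kappa e^{-d}. \tag{12}
$$

The function $\alpha W$ has $\mathrm{poly}(d)$ Fourier terms and Lipschitz constant $2^{O(d)}$. Working with $O(d)$ bits of precision therefore reproduces all sample points to within $1/n$, and all acceptance decisions, except with probability at most $0.01$. The total running time is $n\,\mathrm{poly}(d)$.

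**Step 5: The gap.** In case (a), inequalities (11), (12), and (4) give
$$
F^*-\log\kappa\ge\log(1-2e^{-d})\ge-e^{-d/2}\ge-\lambda/4.
$$
In case (b), we use (10), (12), (4), and $\lambda\le d/2$ to obtain
$$
F^*-\log\kappa\le\log(e^{-\lambda}+e^{-d})\le-\lambda+e^{-d/2}\le-3\lambda/4. \qquad\blacksquare
$$

### A.6 Proof of Theorem 7

Consider a formula with $N_0$ variables, where $N_0$ is large. For the block sizes $b$ chosen below, put $d=\lceil N_0/b\rceil$ and add unused variables so that $N=bd\le2N_0$. Apply Proposition 6. Then $\log n=\Theta(d)$.

A $(\lambda/4)$-mode has value at least $\log\kappa-\lambda/2$ in the satisfiable case. Every point has value at most $\log\kappa-3\lambda/4$ in the other case. Evaluating $F-\log\kappa$ at the returned point to within $\lambda/16$ thus distinguishes the two cases. A constant number of repetitions raises the success probability above $2/3$.

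(a) Take $\gamma=1/N$ and $b=\lfloor(\theta/4)\log_2N_0\rfloor$. Then $4^b\le N_0^{\theta/2}$, so $\log(1/\lambda)=O(N_0^{\theta/2})=o(d^\theta)$. Hence (4) holds and $\exp(-\log^\theta n)\le\lambda/4$. The reduction takes time $2^{O(d)}=2^{o(N_0)}$, while
$$
n^{c'\log\log n}=2^{O(c'd\log d)}=2^{O(c'N_0/\theta)}.
$$
For sufficiently small $c'$, this contradicts (H1).

(b) We may assume $\gamma_0\le1$. Take $\gamma=\gamma_0/2$ and let $b$ be a constant. The total time is $2^{O((C+1)N_0/b)}$, which is $O(2^{cN_0})$ once $b$ is large enough. For this fixed $b$, the gap $\lambda$ is a positive constant times $d$. Hence (4) holds, and $\delta\log n\le\lambda/4$ for some fixed $\delta>0$. An $O(n^C)$-time algorithm with ratio $n^\delta$ would contradict (H2).

(c) Take $\gamma=\gamma_0/2$ and $b=\lfloor\frac14\log_2\log N_0\rfloor$. Then $4^b\le\sqrt{\log N_0}$, so $\lambda=d^{1-o(1)}$. Hence (4) holds and $\sqrt{\log n}\le\lambda/4$. The reduction takes time $2^{o(N_0)}$, while
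$$
n^{c'\log\log\log n}=2^{O(c'd\log\log d)}=2^{O(c'N_0)}.
$$
For sufficiently small $c'$, this contradicts (H2). $\blacksquare$

## References

C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 2020.

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

M. Á. Carreira-Perpiñán. Mode-finding for mixtures of Gaussian distributions. *IEEE TPAMI*, 2000.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 1995.

D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE TPAMI*, 2002.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

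J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 2023.

K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 1975.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding an approximate mode of a kernel density estimate. *ESA*, 2021.

D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 2018.

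D. Lopez-Paz, K. Muandet, B. Schölkopf, and I. Tolstikhin. Towards a learning theory of cause-effect inference. *ICML*, 2015.

X. Luo, C. Musco, and C. Widdershoven. Dimensionality reduction for general KDE mode finding. *ICML*, 2023.

A. Majumdar. Universal NP-hardness of clustering under general utilities. arXiv:2603.00210, 2026a.

A. Majumdar. How hard is continuous clustering? Lower bounds from the existential theory of the reals. arXiv:2604.26972, 2026b.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

U. Ozertem and D. Erdogmus. Locally defined principal curves and surfaces. *JMLR*, 2011.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

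E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 1962.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 1992.
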